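# Doubly Logarithmic Memory Is Necessary and Sufficient for No-Regret Learning by Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory anonymous agents need in order to learn collectively against an adversary. A population of $n$ agents plays an $m$-armed bandit for $T$ rounds. Each agent observes one random partner per round, follows a time-independent rule, and stores one of $b$ values besides its current arm. We prove that the minimax regret against an adaptive adversary is
$$\sqrt T+T\,n^{-b/(m-1)}$$
up to a factor $n^{C}T^{\varepsilon}$. Here $\varepsilon>0$ is arbitrary, $C$ depends only on $\varepsilon$, and $n\ge (m\ln T)^C$. For horizons superpolynomial in $n$, this fixes the memory needed for regret $T^{1-\gamma}$, $0<\gamma<1/2$, at $\log_2\big(\gamma(m-1)\log_nT\big)+o(1)$ bits per agent. For a fixed number of arms, the requirement changes by only $O(1)$ bits if the losses are oblivious or stochastic. The upper bound comes from a protocol in which the population simulates a much larger population of imitating agents.

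## 1 Introduction

A group can learn even when its members remember almost nothing. If individuals tend to abandon poor options and copy one another, the popularity of an option behaves like a weight in a multiplicative weights algorithm. The knowledge of the group is then stored in head counts. Since a finite group has only finitely many head counts, it is natural to ask for how long such learning can continue, and how much longer it lasts when each member is given a little memory.

Existing guarantees lie at two extremes. Cooperative algorithms for adversarial bandits work at all horizons, but every agent maintains a vector of weights or loss estimates (Cesa-Bianchi et al., 2016; Qiu et al., 2026). At the other extreme, Celis et al. (2017) analyzed memoryless agents under stochastic rewards. Lazarsfeld and Alistarh (2023) obtained adversarial regret $O(\sqrt{T\log m})$ with a memoryless, time-independent gossip rule, but only for $T=O(\log n)$. They showed that their rule has linear regret once $T$ is about $\sqrt n$, and asked whether other memoryless rules reach longer horizons. Their question is the first case of a general one, which to our knowledge has remained open: *what is the best regret that $n$ gossiping agents with $b$ memory values can guarantee over $T$ rounds?*

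Bounded memory is better understood for a single learner. Hellman and Cover (1970) treated hypothesis testing, and Meron and Feder (2004) treated binary prediction. Lu and Lu (2011) showed that about $S^{-1/(m-1)}$ is the average regret of an $S$-state learner with $m$ experts, and Peng and Rubinstein (2023) studied memory sublinear in $m$. These results do not transfer directly to a population. No agent can read the global state, and the agents that store this state must also play. A single agent left on a poor arm costs order $1/n$ per round, which can far exceed the regret we aim for.

Here, we determine the trade-off between memory, population size, and horizon. First, we prove a lower bound against adaptive adversaries (Theorem 5). Although each agent has $mb$ states, the adversary can keep the population near consensus, where only $b$ of them are usable. Second, we show that a bound of the same form holds for stochastic losses (Theorem 6). Third, we construct a protocol that matches the adaptive bound, including the leading constant in the exponent (Theorem 11). This yields the memory requirement to within $o(1)$ bits (Corollary 12).

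The lower bounds hold for every $b$. In particular, no memoryless rule has regret $O(\sqrt T)$ beyond $T=O(n^2)$. The upper bound loses a polynomial factor in $n$, so it does not give the precise rate for very small memories such as $b=1$.

Our construction uses several known ideas. The simulated learner is a Moran process (Moran, 1958) driven by dissatisfaction (Björnerstedt and Weibull, 1996). Running a counter machine on a population with one leader goes back to Angluin et al. (2006, 2008), and the multi-stage timer follows Soloveichik et al. (2008). Redundant digits are classical (Avizienis, 1961). The new task is to compute while the population keeps playing a prescribed distribution to a precision far finer than $1/n$, in view of the adversary, and with almost all memory values devoted to storage.

## 2 Problem setting

We write $[m]=\{1,\dots,m\}$ and $H(x)=\sum_{y=1}^x1/y$. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

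There are $n\ge2$ agents and $m\ge2$ arms. The *state* of an agent consists of an arm and one of $b$ memory values. Let $X_t$ be the vector of states in round $t$. A round has three steps.

1. Each agent plays its arm $a$ and observes the loss $\ell_t(a)\in[0,1]$.
2. Each agent picks a *partner* uniformly among the other agents and reads the partner's state and loss.
3. Each agent draws its next state from a distribution that depends only on its own state and loss and on those of its partner.

Different agents make these random choices independently. A *protocol* consists of the initial vector $X_1$ and the rule in step 3. It may depend on $n$, $m$, and $T$, but the rule is the same for all agents and all rounds. The rules with $b=1$ are the memoryless rules of Lazarsfeld and Alistarh (2023).

An *adaptive adversary* chooses $\ell_t$, possibly at random, knowing the protocol, the states $X_1,\dots,X_{t-1}$, and the earlier losses. It thus sees all past memory values, but not the random transition to $X_t$. Fixed loss sequences and i.i.d. losses are special cases.

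Let $p_t(a)$ be the fraction of agents playing $a$ in round $t$. The *regret* is
$$\max_{i\in[m]}\ \mathbb E\sum_{t=1}^T\big(\langle p_t,\ell_t\rangle-\ell_t(i)\big).$$

An agent can inspect a uniformly random member of the whole population by using itself with probability $1/n$ and its partner otherwise. We use this repeatedly below.

## 3 Description of the protocol

Fix integers $k\ge1$ and $r\ge2$, and a sufficiently large constant $c_0\ge4$. Set
$$B=\Big\lfloor\frac{n}{c_0m^2k}\Big\rfloor,\qquad G=nB^k,\qquad G'=G+m(r+1).$$

**Assumption 1 (Large population).** We have $B^2>n$ and $n\ge\max\{r,\ln T\}$.

This implies $\sqrt n>4m^2k$, and hence $n>256$.

### 3.1 The simulated urn

The population represents an urn with $G$ balls, of which $C_j$ carry the label $j\in[m]$. It aims to play the distribution $C/G$. Losses on arm $a$ trigger *updates* for $a$. An update draws a label $j$ with probability
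$$\frac{C_j+r+1}{G'}\tag{1}$$
and, if $C_a>0$, relabels one ball from $a$ to $j$.

One arm $d$ is the *default arm*. Its count is determined by the others and is not stored. For $j\ne d$, the count is stored as
$$C_j=\sum_{h=0}^kx_{j,h}B^h,\qquad 0\le x_{j,h}\le2B-1\ \ (h<k),\qquad x_{j,k}\ge0.\tag{2}$$
The digits with $h<k$ form a table with $m-1$ rows, which list the arms other than $d$ in increasing order. Initially $d=m$, all digits are zero, and every agent plays $m$.

### 3.2 Types of agents

The memory value of an agent identifies it as one of four types: one *controller*, $m$ *samplers*, $B$ *mixers*, and the remaining agents, called *tokens*.

**Tokens.** The memory value of a token is the name of a *register*. The content of a register is the number of tokens bearing its name. There is one register for each table entry. There is also a register $A_j$ for each arm, which contains $x_{j,k}$ tokens if $j\neq d$ and is empty if $j=d$. The other registers are a pool of spare tokens, $r^2$ page registers, $O(m)$ work registers, and three selection registers $F_0,F_1,F_*$.

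Tokens of $A_j$ play $j$. The other tokens, the samplers, and the controller play $d$.

**Mixers.** A mixer stores $d$ and a switch, initially on. Suppose that it is on and that its partner is in the table register of $x_{j,h}$. Then its next arm is $j$ with probability $(n-1)B^{h-k-1}$, which is at most 1 because $h<k$ and $B^2>n$. In all other cases its next arm is its stored default arm.

When the registers hold the digits in (2), the expected number of agents playing $j\neq d$ is therefore
$$x_{j,k}+B\sum_{h<k}\frac{x_{j,h}}{n-1}(n-1)B^{h-k-1}=\frac{nC_j}{G}.\tag{3}$$

**Samplers.** Sampler $a$ stores $a$ and a counter modulo $r$. In every round it inspects a uniformly random agent. If that agent plays $a$, the sampler raises its counter with probability $w\ell_t(a)$. We call this an *event* for arm $a$. The rate $w$ is specified in Section 3.6.

### 3.3 Instructions of the controller

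The controller stores a line number, a timer, and one bit. Each line specifies one of three kinds of instruction, whose result determines the next line.

- **Phase.** The controller passes through $r$ timer stages, leaving each with probability $\alpha=T^{-2/r}/(16n^3)$ per round. The line may carry a *command*, which is an idempotent map on states. An agent whose partner is the controller applies the command. Commands may change the registers and arms of tokens, the arms of samplers, and the memories of mixers. A phase without a command is *idle*. An idle phase may *test* a register by recording whether the controller meets one of its tokens.
- **Read$(a)$.** The controller waits until its partner is sampler $a$ and returns that sampler's counter.
- **Draw.** This takes one round. With probability $G/G'$ it returns the arm of a uniformly random agent. Otherwise it returns a uniformly random arm.

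Tokens in $F_0$ or $F_1$ are called *candidates*. Unless a command moves it, a candidate in $F_0$ whose partner is in $F_1$ goes to $F_*$. Every other candidate chooses $F_0$ or $F_1$ by a fresh fair coin. This rule never eliminates all candidates, since each elimination is caused by a candidate that survives the round.

To *transfer one token* from a register $Y$ to a register $Z$, the controller runs three phases. The first commands $Y\to F_0$. The second is idle and is intended to leave one candidate. The third commands $F_0,F_1\to Z$ and $F_*\to Y$. All tokens keep their arms, except that the selected token adopts $j$ if $Z=A_j$ and adopts the controller's arm if $Y=A_j$.

### 3.4 Updating the urn

The controller runs in *cycles*. In a cycle, it executes Read$(a)$ for $a=1,\dots,m$. After each reading, it computes the difference $y\in\{0,\dots,r-1\}$, modulo $r$, from the previous reading of that sampler, initially zero. It then performs the following update $y$ times.

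1. Execute Draw, with result $j$.
2. *Decrement.* If $a\ne d$, scan $x_{a,0},x_{a,1},\dots$ for the first nonzero digit $x_{a,h}$. If there is none, go to step 4. Otherwise lower it by one, and then set $x_{a,0},\dots,x_{a,h-1}$ to $B-1$.
3. *Increment.* If $j\ne d$, start at $h=0$. While $h<k$ and $x_{j,h}=2B-1$, set $x_{j,h}=B$ and increase $h$. Then raise $x_{j,h}$ by one.
4. Run an idle phase.

Both arithmetic operations remove weight before they add weight. The analysis depends on this order.

### 3.5 Exchanging the default arm

After each update, the controller computes $s=\sum_{j\ne d}x_{j,k}$ from copies of these digits kept in work registers. If $n-s<n/(2m)$, it chooses $d'\neq d$ with maximal $x_{d',k}$ and performs an *exchange*.

1. Switch the mixers off.
2. Compute the base-$B$ digits of $C_d=G-\sum_{j\ne d}C_j$, overwriting the row of $d'$. Reorder the rows so that they list the arms other than $d'$ increasingly.
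3. Move all tokens of $A_{d'}$ to the pool. Make all agents outside the registers $A_j$ adopt $d'$; the mixers store it as their default arm.
4. Transfer $x_{d,k}$ tokens from the pool to $A_d$.
5. Switch the mixers on and run an idle phase. The default arm is now $d'$.

### 3.6 Protocol complexity

**Proposition 2.** *Under Assumption 1, the protocol can be realized with at most*
$$(1+c_1/r)(m-1)k+c_1mr^3$$
*memory values. As long as all instructions have their intended effect, the pool is not exhausted and a cycle contains at most $n^{c_1}$ instructions.*

The implementation is given in Appendix 7.1. We complete the protocol by setting
$$\Lambda=\lceil n^{c_1+6}T^{2/r}\rceil,\qquad w=\frac{T^{-2/r}}{2\Lambda}.$$

## 4 Performance measures

**Definition 3 (Minimax regret).** Let $R(n,m,b,T)$ be the infimum, over protocols with at most $b$ memory values, of the worst-case regret against adaptive adversaries. Define $R^{\rm iid}(n,m,b,T)$ in the same way for i.i.d. loss vectors.

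The minimax regret against oblivious adversaries lies between these two quantities.

**Definition 4 (Memory requirement).** For $0<\gamma<1/2$, let $b_\gamma$ be the least $b$ such that $R(n,m,b,T)\le T^{1-\gamma}$. Define $b_\gamma^{\rm iid}$ analogously.

Thus $\log_2b_\gamma$ is the number of bits that an agent needs in addition to its arm.

## 5 Theoretical results

We first give the lower bounds, then analyze the protocol, and finally combine the two. All proofs are in the appendix.

### 5.1 Lower bounds

**Theorem 5 (Adaptive losses).** *For all $n,m,T\ge2$ and $b\ge1$,*
$$R(n,m,b,T)\ge\max\Big\{\sqrt{T/8},\ \frac{T}{512}\,n^{-1-\frac{b-1}{m-1}}\Big\}.$$

The first term is classical. For the second, consider the rounds in which all agents play the same arm. Only about $n^{b-1}$ configurations are then possible, so only about that many expected distributions can follow. They cannot cover a corner of the $(m-1)$-dimensional simplex finely, and the adversary exploits an uncovered point.

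**Theorem 6 (Stochastic losses).** *For all $n,m\ge2$ and $b,T\ge1$,*
$$R^{\rm iid}(n,m,b,T)\ge\frac{T}{432}\,n^{-(mb-1)}.$$

This is a finite-horizon form of the argument of Hellman and Cover (1970), applied to the population as a whole.

The two proofs use only that the head counts form a time-homogeneous Markov chain driven by the losses of the arms being played. They therefore also cover population protocols with two-way interactions, and stochastic reaction networks with $n$ molecules and $b$ species per arm.

### 5.2 Regret of the protocol

**Definition 7 (Good rounds).** A *fault* is any of the following:

- a phase ends without its intended effect: its command is incomplete, its test is wrong, or its selection leaves several candidates;
- an instruction lasts more than $3rn/\alpha$ rounds;
- a sampler records $r$ events within $2\Lambda$ consecutive rounds.

Round $t$ is *good* if no fault has occurred up to the formation of $X_t$. Its indicator is $I_t$.

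We match the events of each arm, in order, with the updates for that arm. An event is *handled* when the Draw of its update is completed. Let $C(t)$ be the urn obtained from all draws completed before round $t$. During an update, the registers are still catching up with $C(t)$.

**Proposition 8 (Reliability).** *Under Assumption 1, all rounds $t\le T$ are good with probability at least $1-5n/T$. In a good round, each arm has at most $r-1$ unhandled events from earlier rounds.*

Let $\mathcal F_t$ be generated by $X_1,\dots,X_{t-1}$, by $\ell_1,\dots,\ell_t$, and by all of $X_t$ except the arms of the mixers. Both $I_t$ and $C(t)$ are $\mathcal F_t$-measurable. Put $q_t=\mathbb E[p_t\mid\mathcal F_t]$.

**Proposition 9 (Accuracy of play).** *Under Assumption 1, we have $q_t=C(t)/G$ in every good round in which Draw is executed. Moreover, there are random variables $\delta_t\in[0,1]$ such that, in every good round,*
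$$q_t(i)\le(1+4m\delta_t)\frac{C_i(t)+1}{G}\qquad\text{for all }i\in[m],\tag{4}$$
*and*
$$\mathbb E\sum_{t\le T}I_t\delta_t\le n^{r^2+1}\Big(\Lambda+\frac TG\Big).\tag{5}$$

The bound (4) controls the relative error, from above only. This is what learning requires. An arm that is played too often is also penalized too often, and for an arm with few balls a small absolute excess can be a large relative one.

**Proposition 10 (Regret bound).** *Under Assumption 1, the regret of the protocol against every adaptive adversary is at most*
$$n^{r^2+c_2}\Big(G\,T^{4/r}+\frac TG\Big).$$

The first term reflects the time needed to relabel a large urn. The second comes from its finite resolution and from disturbances during arithmetic. They balance when $G$ is near $\sqrt T$.

### 5.3 Asymptotic analysis

**Theorem 11 (Minimax regret).** *For every $\varepsilon>0$ there is a constant $C$ such that, for all $m\ge2$, $b\ge1$, $T\ge3$, and $n\ge(m\ln T)^C$,*
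$$\frac1{1024\,n}\ \le\ \frac{R(n,m,b,T)}{\sqrt T+T\,n^{-b/(m-1)}}\ \le\ n^CT^\varepsilon .$$

Up to these factors, square-root regret lasts until the horizon $n^{2b/(m-1)}$ and no longer. Each additional bit of memory squares this horizon.

**Corollary 12 (Memory requirement).** *Consider a sequence of triples $(n,m,T)$ such that $\log_nT\to\infty$ and $m\ln T=n^{o(1)}$. Then, uniformly in $b$,*
$$\frac{\ln R(n,m,b,T)}{\ln T}=\max\Big\{\frac12,\ 1-\frac{b}{(m-1)\log_nT}\Big\}+o(1).$$
*For each fixed $0<\gamma<1/2$,*
$$b_\gamma=(1+o(1))\,\gamma(m-1)\log_nT,\qquad (1-o(1))\frac{\gamma\log_nT}{m}\le b_\gamma^{\rm iid}\le b_\gamma .$$

For fixed $m$, an agent therefore needs $\log_2\log_nT+O(1)$ bits, whether the losses are adaptive, oblivious, or stochastic.

### 5.4 The roles of the protocol components

The mixers let the expected play vary in steps of $1/G$, although the realized play varies in steps of $1/n$. The samplers keep observing while the controller computes. Without them, the adversary could place its losses in rounds that it knows to be unobserved.

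The default arm has two purposes. Leaving its count implicit gives the denominator $m-1$ in the exponent. It also absorbs all weight that is temporarily missing from the table. Since it always holds at least a fraction $1/(4m)$ of the balls, this causes only a controlled relative error.

Finally, the table is accessed by pages. If the controller addressed each digit separately, its own memory values would outnumber those used for storage, and the leading constant in Corollary 12 would be lost.

## 6 Conclusion

We determined the exponent of the minimax regret of time-independent gossip protocols with bounded memory. For superpolynomial horizons, this gives the memory needed against an adaptive adversary to within $o(1)$ bits. Leaving aside the dependence on the number of arms, it is doubly logarithmic in the horizon.

Some finer questions remain. The factor $n^C$ makes our upper bound uninformative when $T$ is a small power of $n$ or $b/m$ is small. For oblivious losses, we have not determined how the exponent depends on $m$. Our protocol also starts from a prescribed configuration with one controller, and it would be interesting to attain the same exponent from an arbitrary initial configuration.

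## 7 Appendix

### 7.1 Details on the controller

This subsection concerns the intended execution of the program. An *epoch* is a maximal stretch of updates without an exchange.

**Lemma 13.** *We always have $C_d\ge G/(4m)$. Every epoch begins with $C_d\ge G/m$, and every completed epoch contains at least $G/(2m)$ updates.*

*Proof.* The digits below level $k$ contribute less than $3B^k$ to each count. Hence
$$(n-s-3m)B^k\le C_d\le(n-s)B^k.\tag{6}$$
The first epoch begins with $C_d=G$. At an exchange we have $s>n-n/(2m)$, so $x_{d',k}\ge s/(m-1)\ge n/m$ and $C_{d'}\ge G/m$.

By (6), each epoch thus begins with $n-s\ge n/m$. Consequently $n-s\ge n/(2m)$ before every update. An update raises $s$ by at most one, so afterwards
$$C_d\ge\big(n/(2m)-4m\big)B^k\ge G/(4m),$$
where we used $n\ge16m^2$.

When an epoch ends, (6) gives $C_d<G/(2m)$. Each update changes $C_d$ by at most one, which proves the last claim. ∎

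The *height* of an increment or decrement is the highest level that it writes. The height of an update is the larger height of its two operations, or zero if it writes nothing.

**Lemma 14.** *The first $U$ updates trigger at most $2mU/G$ exchanges. With $E=1+2mU/G$, their heights $h_1,\dots,h_U$ satisfy*
$$\sum_{u\le U}B^{h_u}\le(2k+3)U+4mEB^k.$$

*Proof.* The first claim follows from Lemma 13. In particular, these updates belong to at most $E$ epochs.

Fix an epoch and a non-default arm. Let $N_h$ count the operations that write this arm's digits and have height at least $h$. For $h<k$, an operation of height greater than $h$ finds digit $h$ in $\{0,2B-1\}$ and leaves it in $\{B-1,B\}$. Two such operations are therefore separated by at least $B-1$ operations of height exactly $h$.

It follows that $N_{h+1}\le N_h/B+1$, so $N_h\le N_0B^{-h}+2$ and
$$\sum_{h=0}^kN_hB^h\le(k+1)N_0+4B^k.$$
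Now sum over arms and epochs. There are at most $2U$ operations, and updates that write nothing contribute at most $U$. ∎

**Proof of Proposition 2.**

*Variables.* The program of Sections 3.4 and 3.5 uses a constant number of integer variables and two arrays of length $m$. The arrays hold the previous sampler readings and copies of the digits $x_{j,k}$. The constants $n,m,k,r,B$ are loaded in the initial configuration.

The subtraction in an exchange needs no further storage. Starting with $\beta=0$, compute for $h=0,\dots,k-1$
$$y\leftarrow\beta+\sum_{j\ne d}x_{j,h},\qquad \beta\leftarrow\lceil y/B\rceil,\qquad x_{d,h}\leftarrow\beta B-y,$$
writing $x_{d,h}$ over $x_{d',h}$. Then set $x_{d,k}=n-s-\beta$. Telescoping shows that these digits represent $C_d$. Rows are reordered by swapping entries one at a time. All variables stay in $[0,n^2]$, and a cycle executes $n^{O(1)}$ statements.

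*Arithmetic.* Transfers from and to the pool increment and decrement a register, and a test detects zero. Since $B^4>n^2$, a variable fits in four work registers as a base-$B$ number. Using one more register that holds $B-1$ tokens, a variable can be incremented, decremented, and tested for zero with $O(1)$ lines.

Copying, comparison, addition, subtraction, multiplication, and division follow from the usual counter loops (Minsky, 1967). Each uses $O(1)$ lines, $O(1)$ auxiliary variables, and $n^{O(1)}$ instructions.

*Addressing.* To select one of $N$ lines according to a variable, use a chain of $O(N)$ lines that counts down a copy of it. A similar chain stores a result with $N$ possible values in a variable. Arrays, arms, samplers, the registers $A_j$, and the results of Read and Draw therefore need $O(m+r)$ lines.

Cut each table row into pages of at most $r^2$ consecutive digits. To access a digit, select its page and issue one command that moves all tokens of that page to the corresponding page registers. Then select the required page register and read or rewrite it by transfers. Finally, select the page again and move the tokens back with one command. This takes $O(m\lceil k/r^2\rceil+r^2)$ lines.

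*Memory count.* The program has $O(m+r^2+mk/r^2)$ lines, and the controller needs at most $2r$ memory values per line. The table needs $(m-1)k$ values. The other registers, the samplers, and the mixers need $O(mr+r^2)$. Adding these gives the stated bound. A cycle contains $n^{O(1)}$ instructions, with an absolute exponent.

*The pool.* By Lemma 13 and (6), at least $n/(4m)$ agents are not assigned to the registers $A_j$. This also holds during updates and exchanges, since these release tokens before requesting them. The table, page, and work registers, together with all agents that are not tokens, account for $O(mkB)$ agents. This is less than $n/(4m)$ if $c_0$ is large enough. ∎

### 7.2 Proofs

#### 7.2.1 Preliminary facts

The number of ways to distribute $n\ge2$ indistinguishable agents over $v$ states is
$$\binom{n+v-1}{v-1}=\prod_{i=1}^{v-1}\Big(1+\frac ni\Big)\le2n^{v-1}.\tag{7}$$

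We also use the following result (see Leighton and Rivest, 1986).

**Proposition 15 (Markov chain tree theorem).** *Let $P$ be the transition matrix of a finite Markov chain with a unique closed communicating class. The stationary probability of a state $x$ is proportional to the sum, over all spanning trees directed toward $x$, of the product of the entries of $P$ along the edges.*

#### 7.2.2 Proof of Theorem 5

Give arm 1 independent fair binary losses and all other arms the complementary loss. Every protocol has expected loss $T/2$. By Khintchine's inequality, the best arm has expected loss at most $T/2-\sqrt{T/8}$ (see Cesa-Bianchi and Lugosi, 2006). Some fixed sequence therefore forces the first bound.

For the second bound, fix a protocol. Let $u_t=\mathbb E[p_t\mid X_{t-1},\ell_{t-1}]$, with $u_1=p_1$. The adversary knows $u_t$ when it chooses $\ell_t$.

Let $\mathcal Q$ be the set of possible values of $u_t$ when $\ell_{t-1}$ is binary and all agents played arm $m$ in round $t-1$. Such a value depends only on the counts of the memory values and on $\ell_{t-1}(m)$. By (7), $|\mathcal Q|\le4n^{b-1}$.

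Identify a distribution with its first $m-1$ coordinates, and set
$$\rho=\tfrac1{64}\,n^{-1-(b-1)/(m-1)}.$$
The distributions $\lambda$ with $\lambda(m)\ge1-1/(4n)$ have volume $(4n)^{-(m-1)}/(m-1)!$. An $\ell^1$-ball of radius $\rho$ has volume $(2\rho)^{m-1}/(m-1)!$. Since
$$|\mathcal Q|\,(8n\rho)^{m-1}\le4\cdot8^{-(m-1)}<1,$$
one such $\lambda$ has $\ell^1$-distance greater than $\rho$ from every point of $\mathcal Q$.

The adversary plays $\ell_t(j)=\mathbf 1\{u_t(j)>\lambda(j)\}$. Put
$$g_t=\langle u_t-\lambda,\ell_t\rangle=\tfrac12\|u_t-\lambda\|_1 .$$
Averaging the comparison arm with weights $\lambda$ shows that the regret is at least $\Gamma=\sum_{t\le T}\mathbb Eg_t$.

Let $Z_t$ be the event that all agents play $m$ in round $t$. By Markov's inequality,
$$\mathbb P(Z_t^c)\le n\,\mathbb E[1-u_t(m)]\le\tfrac14+n\,\mathbb Eg_t .$$
On $Z_t$ we have $u_{t+1}\in\mathcal Q$, and hence $g_{t+1}\ge\rho/2$. Therefore
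$$\Gamma\ge\frac\rho2\Big(\frac34(T-1)-n\Gamma\Big).$$
Since $n\rho\le1$, this gives $\Gamma\ge\rho(T-1)/4\ge\rho T/8$. ∎

#### 7.2.3 Proof of Theorem 6

By (7), the vector of head counts takes $S\le2n^{mb-1}$ values. Let $\mu=1/(9S)$. Give arm 1 the loss $\xi_t$ and all other arms the loss $1-\xi_t$, where the $\xi_t$ are independent Bernoulli variables of mean $(1\pm\mu)/2$.

The head counts then form a Markov chain with transition matrix
$$P_\pm=\frac{1\pm\mu}2P_1+\frac{1\mp\mu}2P_0,$$
where $P_0$ and $P_1$ are determined by the protocol. Corresponding entries of $P_+$ and $P_-$ differ by a factor of at most $(1+\mu)/(1-\mu)\le e^{3\mu}$.

Modify both chains by restarting from the initial configuration with probability $\beta=\min\{1,3/T\}$ in each step. The bound on the ratios persists. Each modified chain has a unique closed class, and its stationary distribution is
$$\pi_\pm=\sum_{t\ge1}\beta(1-\beta)^{t-1}\pi_{\pm,t},$$
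where $\pi_{\pm,t}$ is the law of the original chain in round $t$. Proposition 15 gives $\pi_+\ge e^{-6\mu S}\pi_-\ge\pi_-/2$.

Let $f$ be the fraction of agents playing arm 1. Then $\pi_+(f)+\pi_-(1-f)\ge1/2$. For one of the two signs, the mean under $\pi_\pm$ of the fraction of agents on a suboptimal arm is thus at least $1/4$.

Rounds after $T$ have total weight $(1-\beta)^T<1/8$. The expected fractions on a suboptimal arm in rounds $1,\dots,T$ therefore sum to at least $1/(8\beta)\ge T/24$. The gap between the mean losses is $\mu$, so the regret is at least $T/(216S)$. ∎

#### 7.2.4 Proof of Proposition 8

Let $L=16n^3$. Assumption 1 gives $e^{-2n}\le T^{-2}$. Consider an instruction that starts in a good round.

- A phase lasts at most $L$ rounds with probability at most $\binom Lr\alpha^r\le T^{-2}$.
- Some timer stage lasts more than $3n/\alpha$ rounds with probability at most $re^{-2n}$.
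- A given agent fails to pick another given agent during $L$ rounds with probability at most $e^{-L/n}\le T^{-2}$. This covers tests and Read. A union bound over the agents covers commands.
- If at least two candidates remain, their number decreases within two rounds with probability at least $1/(4n)$. Indeed, fix two of them. If neither is eliminated in the first round, they choose $F_0$ and $F_1$, respectively, with probability $1/4$. The first then picks the second with probability $1/(n-1)$. Splitting $L$ rounds into $n$ equal blocks shows that selection fails with probability at most $ne^{-2n}$.

The instruction thus causes a fault of one of the first two kinds with probability at most $4nT^{-2}$. At most $T$ instructions start within the horizon.

In each round, a sampler records an event with conditional probability at most $w$. It records $r$ events in a given window of $2\Lambda$ rounds with probability at most $(2\Lambda w)^r=T^{-2}$. The total probability of a fault is at most $(4n+m)/T\le5n/T$.

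For the second claim, note that $3rn/\alpha\le n^6T^{2/r}$. Before the first fault, a cycle therefore lasts at most $\Lambda$ rounds.

We argue by induction on the good round $t$. If all earlier readings gave exact event counts, an event of round $t'$ is handled by the end of the cycle after the one containing round $t'+1$. This is no later than round $t'+2\Lambda$. The unhandled events in round $t$ thus come from the preceding $2\Lambda$ rounds, and there are at most $r-1$ for each arm. In particular, a reading in round $t$ gives the exact count despite the reduction modulo $r$. ∎

#### 7.2.5 Proof of Proposition 9

We consider only good rounds.

*Outside exchanges.* For $j\ne d$, define
$$V_j(t)=B^k\cdot\#\{\text{non-mixers playing }j\}+\sum_{h<k}B^h\cdot\#\{\text{tokens in the table register of }x_{j,h}\},$$
with all counts taken in round $t$.

No command affects the mixers here. Given the past, their partners and coins are independent of the other agents' transitions and of $\ell_t$. Thus $Gq_t(j)$ is computed as in (3), from the non-mixers' arms in round $t$ and the table in round $t-1$. No command changes both these arms and the table. Hence
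$$(Gq_t(j))_{j\ne d}\ \text{ equals }\ (V_j(t-1))_{j\ne d}\ \text{ or }\ (V_j(t))_{j\ne d}.\tag{8}$$

Updates and exchanges end with an idle phase. Therefore $q_t=C(t)/G$ outside exchanges and outside steps 2–4 of updates. This includes round 1 and every Draw. We set $\delta_t=0$ in these rounds.

*During an update of height $h$.* Moving a page out of the table can only lower $V_j$. Moving it back raises each digit only as far as its new value. Both arithmetic operations remove weight before adding it, so
$$V_j\le C_j(t)+1\qquad(j\ne d)$$
throughout the update.

Only one arm is processed at a time. Its unfinished operation withholds at most $B^h$ balls, and a loaded page hides less than $3B^{h+r^2}$. A scan that finds no nonzero digit hides nothing. Allowing one more ball for each of the two arms involved,
$$\sum_{j\ne d}\big(C_j(t)-V_j\big)\le2+B^h+3B^{h+r^2}\le n^{r^2}B^h .$$

Set $\delta_t=\min\{1,n^{r^2}B^h/G\}$ during steps 2–4. By (8), $q_t(j)\le(C_j(t)+1)/G$ for $j\neq d$, and $q_t(d)\le C_d(t)/G+\delta_t$. Lemma 13 now gives (4).

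*During an exchange.* Set $\delta_t=1$. The old and new default arms each hold at least $G/(4m)$ balls, so (4) is immediate for them.

For any other arm $j$, the non-mixers playing $j$ are the tokens of $A_j$. Mixers are on only when the table is correct for the default arm that they store. Conditioning on a mixer having missed the command to switch off raises its chance of meeting any given token by a factor $(n-1)/(n-2)\le2$. Thus $q_t(j)\le2C_j(t)/G$, which proves (4).

*Summation.* Let $U$ be the number of updates begun in good rounds up to $T$. Each update and each exchange occupies at most $\Lambda$ good rounds. Applying Lemma 14, with the intended height for an unfinished update, gives
$$\sum_{t\le T}I_t\delta_t\le\Lambda n^{r^2}\Big(\frac{(2k+3)U}{G}+\frac{4mE}{n}+E\Big)\le\Lambda n^{r^2+1}\Big(1+\frac UG\Big).$$
Each update corresponds to a distinct event, and the expected number of events per round is at most $w$. Hence $\mathbb EU\le wT$. Since $\Lambda w\le1$, we obtain (5). ∎

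#### 7.2.6 Proof of Proposition 10

Fix an arm $i$ and define
$$\mathcal L=\mathbb E\sum_{t\le T}I_t\langle p_t,\ell_t\rangle,\qquad \mathcal L_i=\mathbb E\sum_{t\le T}I_t\ell_t(i),\qquad \Delta=\mathbb E\sum_{t\le T}I_t\delta_t .$$
Let $e_t(a)$ indicate an event for arm $a$ in round $t$. The sampler rule gives
$$\mathbb E[e_t(a)\mid\mathcal F_t]=w\,q_t(a)\ell_t(a).\tag{9}$$

Suppose that an event for $a$ in round $t$ is later handled in a good round. In the meantime, only earlier unhandled events for $a$ can lower $C_a$. By Proposition 8, the count just before it is handled is at least
$$C_a(t)-(r-1).\tag{10}$$

Call an update for $a$ *effective* if $C_a>0$ at its Draw. Let $J$ be the number of effective updates whose Draw takes place in a good round up to $T$.

*Lower bound on $J$.* At most $mr$ events from good rounds up to $T$ remain unhandled at the end of these rounds. By (10), an event for $a$ in round $t$ can lead to an ineffective update only if $C_a(t)<r$. In that case, (4) gives $q_t(a)\le5mr/G$. Using (9),
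$$\mathbb EJ\ge w\mathcal L-mr-\frac{5m^2r\,wT}{G}.\tag{11}$$

*Upper bound on $J$.* Consider the potential $H(C_i+r)$, a discrete version of the logarithm of the weight of arm $i$. It lies in $[0,H(G+r)]$. An effective update that relabels a ball from $a$ to $j$ changes it by at least
$$\frac{\mathbf 1\{j=i\}}{C_i+r+1}-\frac{\mathbf 1\{a=i\}}{C_i+r}.$$
This also holds when $a=j$.

By Proposition 9, the result of Draw has conditional law (1). The first term therefore has conditional expectation exactly $1/G'$. By (10), an event for $i$ in round $t$ contributes at most $1/(C_i(t)+1)$ to the subtracted terms. Summing over updates and using (9) and (4), we get
$$H(G+r)\ \ge\ \frac{\mathbb EJ}{G'}-\mathbb E\sum_{t\le T}\frac{I_t\,e_t(i)}{C_i(t)+1}\ \ge\ \frac{\mathbb EJ}{G'}-\frac wG(\mathcal L_i+4m\Delta).\tag{12}$$

*Conclusion.* Combining (11) and (12), with $\mathcal L_i\le T$, yields
$$\mathcal L-\mathcal L_i\le\frac{G'H(G+r)+mr}{w}+\frac{(5m^2r+m(r+1))T}{G}+\frac{4mG'}{G}\Delta .$$
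Assumption 1 implies $G'\le2G$ and $H(G+r)\le n$. By Proposition 8, rounds that are not good add at most $5n$ to the regret. With (5), the regret is at most
$$5n+\frac{3nG}{w}+\frac{7m^2rT}{G}+8m\,n^{r^2+1}\Big(\Lambda+\frac TG\Big).$$
The claim follows from $m,r\le n$ and $\Lambda\le1/w\le4n^{c_1+6}T^{4/r}$. ∎

#### 7.2.7 Proof of Theorem 11

The lower bound follows from Theorem 5. For the upper bound, fix an integer $r\ge\max\{3,(c_1+4)/\varepsilon\}$ and put
$$z=\min\Big\{\frac b{m-1},\ \frac12\log_nT\Big\},\qquad k=\Big\lfloor\frac{z-2c_1r^3}{1+c_1/r}\Big\rfloor .$$
Since $Tn^{-z}=\max\{Tn^{-b/(m-1)},\sqrt T\}$, it suffices to bound the regret by $n^CT^{1+\varepsilon}n^{-z}$. If $k<1$, then $z$ is bounded in terms of $\varepsilon$, and the trivial bound $T$ suffices.

Suppose that $k\ge1$. Since $m\le2(m-1)$, Proposition 2 shows that the protocol uses at most $b$ memory values.

We have $k\le z\le\ln T$. For $C$ large enough, the hypothesis $n\ge(m\ln T)^C$ therefore gives $B\ge n^{1-1/r}$ and Assumption 1. Moreover, $k\ge z-c_1z/r-2c_1r^3-1$, so
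$$n^{z-2c_1r^3-1}\,T^{-(c_1+1)/r}\ \le\ G\ \le\ n^{z+1}\ \le\ n\cdot Tn^{-z}.$$
Substituting these bounds in Proposition 10 and enlarging $C$ proves the theorem. ∎

#### 7.2.8 Proof of Corollary 12

For each fixed $\varepsilon$, the hypothesis of Theorem 11 eventually holds along the sequence, and $n^C=T^{o(1)}$. Taking logarithms and letting $\varepsilon\to0$ gives the first formula, uniformly in $b$. Comparing its right-hand side with $1-\gamma$ gives the formula for $b_\gamma$.

Finally, $R^{\rm iid}\le R$ implies $b_\gamma^{\rm iid}\le b_\gamma$, and Theorem 6 implies $m\,b_\gamma^{\rm iid}\ge\gamma\log_nT-\log_n432$. ∎

## References

- D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer, and R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing*, 18, 2006.
- D. Angluin, J. Aspnes, and D. Eisenstat. Fast computation by population protocols with a leader. *Distributed Computing*, 21, 2008.
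- A. Avizienis. Signed-digit number representations for fast parallel arithmetic. *IRE Transactions on Electronic Computers*, EC-10, 1961.
- J. Björnerstedt and J. W. Weibull. Nash equilibrium and evolution by imitation. In *The Rational Foundations of Economic Behaviour*, 1996.
- L. E. Celis, P. M. Krafft, and N. K. Vishnoi. A distributed learning dynamics in social groups. *PODC*, 2017. arXiv:1705.03414.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41, 1970.
- J. Lazarsfeld and D. Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670, 2023.
- F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32, 1986.
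- C.-J. Lu and W.-F. Lu. Making online decisions with bounded memory. *ALT*, 2011.
- E. Meron and M. Feder. Finite-memory universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 50, 2004.
- M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- P. A. P. Moran. Random processes in genetics. *Proceedings of the Cambridge Philosophical Society*, 54, 1958.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.
- D. Soloveichik, M. Cook, E. Winfree, and J. Bruck. Computation with finite stochastic chemical reaction networks. *Natural Computing*, 7, 2008.
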